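\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,latexsym,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\qed{\hfill{$\Diamond$}\par\medskip}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\proof{\noindent{\bf Proof:} }
\def\cC{{\cal C}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cI{{\cal I}}
\def\cN{{\cal N}}
\def\cV{{\cal V}}
\def\one{{\bf 1}}

\begin{document}

\title{\Large Limits of Persistent Access Caching with Correlated Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent Zipf requests with exponent $\alpha>1$, a large
least-recently-used (LRU) cache is within a factor $e^\gamma\approx1.78$ of
optimal. Persistent access caching lowers this factor by passing only recently
repeated requests to LRU. The LRU factor survives semi-Markov modulation of the
requests, and the lower factors were expected to survive too. We show that they
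do not. Consider all rules that filter hits and faults alike, using only the
pattern of repetitions among the last $m$ requests. For every $m$ we construct a
two-state Markov modulated process on which, for large caches, no such rule
beats LRU, and those that beat it for independent requests lose by an
arbitrarily large factor. We then fix the modulating process and find, with
exact constants, the least worst-case excess over the optimum for a regular
class of Zipf popularities. Its order is $m^{-2}$ without modulation,
$(\log m/m)^2$ for reversible Markov modulation, and $(\log m)^{-2}$ for
power-law holding times. In the same class, a window of two requests gives
asymptotic optimality if hits are left unfiltered.

\vspace{12pt}\noindent{\bf Keywords:} Web caching, cache fault probability,
persistent access caching, least-recently-used caching, lower bounds,
long-range dependence
\end{abstract}

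\section{Introduction}
\label{sec:intro}

A Web cache has to decide which documents to keep without knowing their
popularities, and usually with little record of past requests. The standard
choice is the Least-Recently-Used (LRU) rule. Suppose that requests are
independent and follow a generalized Zipf's law with exponent $\alpha>1$. Then
the fault probability of a large LRU cache exceeds that of the optimal policy,
which stores the most popular documents, by a factor $K_1<e^\gamma\approx1.78$
\cite{J99}.

This factor can be reduced by letting LRU react only to documents that were
requested at least $k$ times in a short window. The idea goes back to the
$k$-in-a-row rules for self-organizing lists \cite{KR80,GMS81}. In caching it is
known as Persistent Access Caching (PAC) \cite{JR08} when the window is a time
interval, and as discrete PAC (DPAC) \cite{JKR05} when it consists of $m$
requests. For independent requests both policies achieve a factor $K_k$ that
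does not depend on the window and decreases to $1$ as $k$ grows.

Real requests are correlated. For semi-Markov modulated requests, which may be
long-range dependent, Jelenkovi\'c and Radovanovi\'c proved that the LRU
asymptotics do not change \cite{JR04} (see also \cite{SM06}) and that the static
policy remains asymptotically optimal \cite{JR09}. Hence LRU is still within
$e^\gamma$ of optimal. In the introduction and the concluding section of
\cite{JR09} they suggest that similar results should hold for PAC, and that
extending the analysis of PAC and DPAC to this model would give stronger
guarantees. We are not aware of such an extension. Other LRU variants have been
studied under changing popularities by means of the characteristic time
approximation, e.g., in \cite{GLT15}.

This paper determines how far the guarantee of \cite{JR09} can be improved in
this way. Besides PAC, we treat every rule, deterministic or randomized, that
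filters the input of LRU according to the pattern of repetitions among the last
$m$ requests. The cache size always tends to infinity first. We assume that the
popularity of each document in each state is comparable to its marginal Zipf
popularity, and that these ratios have a limiting distribution across
documents; see Section~\ref{sec:model}.

Theorem~\ref{th:formula} of Section~\ref{sec:filters} gives the exact
asymptotic fault probability of all these policies. Unlike that of LRU, it
depends in general on the correlation. Section~\ref{sec:main} contains our main
results. By Theorem~\ref{th:example}, no filter improves on the factor $K_1$ for
all modulated processes, and a filter that improves on it for independent
requests has no finite guarantee at all. Theorem~\ref{th:window} fixes the
modulating process and finds the best guarantee that a window of length $m$ can
give. The shortest window that guarantees a factor $1+\epsilon$ has length
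\[
\Theta(\epsilon^{-1/2}),\qquad
\Theta(\epsilon^{-1/2}\log(1/\epsilon)),\qquad
\exp\bigl(\Theta(\epsilon^{-1/2})\bigr)
\]
for independent requests, reversible Markov modulation and power-law holding
times, respectively, and we identify all three constants. Thus long-range
dependence, which does not affect the first-order performance of LRU or of the
optimal policy, makes the required window exponentially long. In
Section~\ref{sec:concl} we locate the cause: if the filter is applied to faults
only, then $m=2$ is enough for asymptotic optimality.

\section{Modeling the correlated request process}
\label{sec:model}

We use the model of \cite{JR04,JR09}. Let $J=\{J_t\}$ be a stationary and ergodic
semi-Markov process on $\{1,\dots,M\}$, with an irreducible embedded chain and
jump times $\dots<T_0\le0<T_1<\dots$. Write $\pi_r=\Pr[J_t=r]>0$, and let $H_r$
be the holding time of a visit to $r$. Requests arrive at the points
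$\{\tau_n\}$ of an independent Poisson process of unit rate, seen from an arrival
$\tau_0=0$. Put $X_n=J_{\tau_n}$. The sequence $\{(X_n,\tau_n-\tau_{n-1})\}$ is
stationary and ergodic (see Chapter~1 of \cite{BB02}), and $\cG$ denotes the
$\sigma$-field that it generates. Given $J$ and the arrival times, the requested
documents $R_n\in\{1,2,\dots\}$ are independent, and $R_n=i$ with probability
$q_i^{(X_n)}$.

The marginal popularity of document $i$ is $q_i=\sum_r\pi_rq_i^{(r)}$. We call
the vector $v_i(r)=q_i^{(r)}/q_i$, $1\le r\le M$, its {\it profile}. Profiles
belong to the simplex
\[
\cV=\Bigl\{v\in[0,\infty)^M:\ \sum_r\pi_rv(r)=1\Bigr\},
\]
so their entries are at most $V=1/\min_r\pi_r$. The constant profile is denoted
by $\one$. Fix $\alpha>1$ throughout. A request law $\{q_i^{(r)}\}$ is
{\it admissible} if
\begin{itemize}
\item[(A1)] $q_1\ge q_2\ge\dots$ and $q_i\sim c\,i^{-\alpha}$ for some $c>0$;
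\item[(A2)] $v_i(r)\ge\eta$ for some $\eta>0$ and all $i,r$;
\item[(A3)] the empirical distribution of $v_1,\dots,v_n$ converges weakly to a
distribution $\nu$ on $\cV$.
\end{itemize}
For example, (A2) and (A3) hold if the documents form finitely many classes,
each with an asymptotic density and a positive profile.

We write $a\sim b$, $a\gtrsim b$ and $a\lesssim b$ for $\lim a/b=1$,
$\liminf a/b\ge1$ and $\limsup a/b\le1$. Logarithms are natural.

We say that $J$ has {\it power-law holding times} if the limits
\begin{equation}
\label{eq:tails}
b_r=\lim_{t\to\infty}\frac{-\log\Pr[H_r>t]}{\log t}\in(1,\infty],
\qquad1\le r\le M,
\end{equation}
exist and at least one is finite. Exponents in $(1,2)$ give the usual models of
long-range dependence. The next estimate is needed for the upper bound in
Theorem~\ref{th:window}.

\begin{lemma}
\label{le:occupation}
Assume (\ref{eq:tails}). Let $L_r$ be the fraction of $X_1,\dots,X_m$ that are
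equal to $r$, and let $\delta=(\log m)^{-2}$. For every $1<p<b_r$,
\[
\Pr[L_r>(1+4\delta)\pi_r]\le m^{1-p+o(1)}\quad\text{as }m\to\infty.
\]
\end{lemma}
\proof See Section~\ref{sec:proofs}. \qed

\section{Filtered LRU policies and their fault probability}
\label{sec:filters}

The cache holds $x$ documents of unit size, and $\cC_n$ is its content just
before request $n$. The fault probability of a policy $F$ is
\[
P(F,x)=\limsup_{n\to\infty}\frac1n\sum_{l=1}^n\Pr[R_l\notin\cC_l].
\]
Since arrivals have unit rate, this is also the number of faults per unit time.
The static policy, which stores $\{1,\dots,x\}$, has fault probability
\[
P_s(x)=\sum_{i>x}q_i\sim\frac{c\,x^{1-\alpha}}{\alpha-1}.
\]
Theorem~1 of \cite{JR09} concerns policies that may insert a document only when
it causes a fault, and that decide from past and present requests and past
decisions. It states that the infimum of their fault probabilities is asymptotic
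to $P_s(x)$ as $x\to\infty$. We therefore measure a policy by
\[
\rho(F)=\lim_{x\to\infty}P(F,x)/P_s(x).
\]

A {\it filtered LRU policy} keeps the cached documents in a list and either
accepts or rejects each request. An accepted document is moved to the front. If
it was not in the cache, it is inserted and the last document is evicted. A
rejected request is served, as a hit or a fault, and leaves the list unchanged.

The {\it pattern} of request $n$ is the partition of the lags $\{0,\dots,m-1\}$
in which $j$ and $j'$ share a block if and only if $R_{n-j}=R_{n-j'}$. A
{\it filter with window $m$} is a function $F$ from such partitions to $[0,1]$
that is not identically zero. It accepts a request with probability
$F(\text{pattern})$, using an independent coin. In particular, it does not use
the names of the documents, the cache content or the cache size. Let $\cF_m$ be
the set of these filters. The {\it order} of $F$ is the smallest size of the
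block containing $0$, over all partitions with $F>0$.

LRU is the filter $F\equiv1$, of order $1$. The policy DPAC$(m,k)$ accepts when
the block containing $0$ has at least $k$ elements, and it has order $k$. The
policy PAC$(\beta,k)$ accepts request $n$ when $R_n$ is requested at least $k$
times in $(\tau_n-\beta,\tau_n]$. We assign it order $k$ and treat it together
with $\cF_m$. Let $W_n$ be the number of requests in the window of request $n$.
It equals $m$ for $F\in\cF_m$, and one plus a Poisson variable of mean $\beta$
for PAC.

We attach a polynomial to each policy of order $k$. Let $S$ range over the
$k$-element subsets of $\{0,\dots,W_0-1\}$ that contain $0$. Form the partition
that consists of the block $S$ and of the pattern of the requests $R_{-j}$ at the
remaining lags. Let $\phi_S$ be the conditional mean, given $\cG$, of $F$ at this
partition; for PAC and DPAC, $\phi_S=1$. Define
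\begin{equation}
\label{eq:g}
G_0(v)=\sum_S\phi_S\prod_{j\in S}v(X_{-j}),\qquad g(v)=\E G_0(v),
\end{equation}
and let $G_n$ be the same expression for request $n$. Every pattern has positive
conditional probability, so $g(v)\ge\eta^kg(\one)>0$ when all entries of $v$ are
at least $\eta$.

Finally, with $a=1/(\alpha k)$, let
\[
K_k=\Gamma(1-a)^{\alpha-1}\,\Gamma(1+(\alpha-1)a).
\]
As a function of $a$, the logarithm of the right-hand side is strictly convex.
At $a=0$ it vanishes together with its derivative, and its second derivative is
$\alpha(\alpha-1)\zeta(2)$, where $\zeta$ is the Riemann zeta function. Hence
$K_k$ decreases strictly to $1$, and
\begin{equation}
\label{eq:K}
K_k-1\sim\frac{C_\alpha}{k^2}\quad\text{as }k\to\infty,\qquad
C_\alpha=\frac{\zeta(2)(\alpha-1)}{2\alpha}.
\end{equation}

\begin{theorem}
\label{th:formula}
Let the request law be admissible. If $F$ is a filter in $\cF_m$ or a PAC policy,
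and its order is $k$, then $\rho(F)$ exists and
\begin{equation}
\label{eq:formula}
\rho(F)=K_k\Bigl(\int g^{a}\,d\nu\Bigr)^{\alpha-1}\int g^{-(\alpha-1)a}\,d\nu,
\qquad a=\frac1{\alpha k}.
\end{equation}
\end{theorem}

\noindent{\bf Remarks:} (i) For independent requests $\rho(F)=K_k$, which for PAC
and DPAC is the result of \cite{JR08,JKR05}. For LRU, $g(v)=\E v(X_0)=1$ on $\cV$,
which is the insensitivity found in \cite{JR04}. (ii) In general the policy
treats document $i$ as if its popularity were $q_ig(v_i)^{1/k}$. For DPAC$(2,2)$,
e.g., $g(v)=1+{\rm Cov}(v(X_0),v(X_{-1}))$, so bursty documents displace steady
ones that are more popular. (iii) Suppose that $\log g$ varies by at most $\Delta$
on the support of $\nu$. Then
\begin{equation}
\label{eq:sandwich}
K_k\le\rho(F)\le K_k\exp\bigl(\Delta^2/(8k^2)\bigr).
\end{equation}
The lower bound is Jensen's inequality. For the upper bound, apply to each
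integral Hoeffding's inequality $\log\E e^\xi\le\E\xi+d^2/8$, valid when $\xi$
lies in an interval of length $d$. (iv) As in the analyses of LRU in
\cite{F77,J99}, the proof shows that the cache remembers accepted requests for an
almost deterministic time.

\medskip
\proof The initial list is forgotten once $x$ distinct documents have been
accepted. We may therefore use the stationary version, in which $\cC_0$ consists
of the $x$ distinct documents accepted most recently before request $0$. Given
$\cG$, the request $R_0$ is independent of $\cC_0$, and so
\begin{equation}
\label{eq:fault}
P(F,x)=\sum_iq_i\,\E\bigl[v_i(X_0)1[i\notin\cC_0]\bigr].
\end{equation}

Let $A_{n,i}$ be the event that request $n$ is for $i$ and is accepted, and let
$p_{n,i}=\Pr[A_{n,i}|\cG]$. Then
\begin{equation}
\label{eq:p}
p_{n,i}\le(VW_nq_i)^k,\qquad|p_{n,i}-q_i^kG_n(v_i)|\le(VW_nq_i)^{k+1}.
\end{equation}
The first bound holds because acceptance requires $k$ occurrences of $i$ in the
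window. For the second, $p_{n,i}$ and $q_i^kG_n(v_i)$ receive the same
contribution from windows in which $i$ occurs at most $k$ times. The other
windows contribute to either quantity at most the conditional mean number of
pairs $(S,j)$, $j\notin S$, such that $i$ occurs at all lags in $S\cup\{j\}$.
Furthermore, conditional independence gives
\begin{equation}
\label{eq:pair}
\Pr[A_{l,i}\cap A_{n,j}|\cG]\le p_{l,i}Vq_j,\qquad l<n.
\end{equation}

Fix $s>0$ and $0<\epsilon<1$, and set
\[
N=\lfloor c^{-k}(sx)^{\alpha k}\rfloor,\qquad
\cI=\{i:\epsilon x<i\le x/\epsilon\},\qquad
z_i=e^{-(sx/i)^{\alpha k}g(v_i)}.
\]
Let $Z_i$ indicate that none of $A_{-N,i},\dots,A_{-1,i}$ occurs. The polynomial
$G_n$ has a fixed finite number of coefficients, and they form stationary,
ergodic and integrable sequences. The mean ergodic theorem, (\ref{eq:p}) and (A1)
yield
\begin{equation}
\label{eq:mean}
\max_{i\in\cI}\E\Bigl|\sum_{n=-N}^{-1}p_{n,i}-(sx/i)^{\alpha k}g(v_i)\Bigr|\to0
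\quad\text{as }x\to\infty.
\end{equation}

Next we use Theorem~1 of \cite{AGG89}. If each of finitely many indicators $Y_n$
is independent of the family $\{Y_l:l\notin\cN_n\}$, where $n\in\cN_n$, then
\[
\Bigl|\Pr\Bigl[\sum_nY_n=0\Bigr]-e^{-\sum_n\E Y_n}\Bigr|\le
\sum_n\sum_{l\in\cN_n}\E Y_n\E Y_l+\sum_n\sum_{l\in\cN_n\setminus\{n\}}\E Y_nY_l.
\]
Apply this conditionally on $\cG$, first to the indicators of $A_{n,i}$ and then
to those of $A_{n,i}\cup A_{n,j}$, where $i\ne j$ are in $\cI$. Let $\cN_n$
consist of the requests whose windows meet that of $n$. Since $W_n$ and $|\cN_n|$
have all moments, (\ref{eq:p}) and (\ref{eq:pair}) bound the expected error by
$O(Nq_x^{k+1})=O(q_x)$. Together with (\ref{eq:mean}), this gives, uniformly over
$i\ne j$ in $\cI$,
\begin{equation}
\label{eq:void}
\E\bigl|\E[Z_i|\cG]-z_i\bigr|\to0,\qquad\E Z_iZ_j-z_iz_j\to0.
\end{equation}

Let $D=\sum_i(1-Z_i)$ be the number of distinct documents accepted among these
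$N$ requests. By (\ref{eq:void}), the part of this sum over $\cI$ has variance
$o(x^2)$. Smaller indices contribute at most $\epsilon x$. By (\ref{eq:p}), larger
indices contribute $O(\epsilon^{\alpha k-1}x)$ in mean, with a constant that does
not depend on $\epsilon$. By (A3), the measure with mass $1/x$ at each point
$(i/x,v_i)$, $i\in\cI$, converges weakly to $du\,\nu(dv)$ on
$[\epsilon,1/\epsilon]\times\cV$. As $\epsilon$ is arbitrary, in probability,
\[
\frac Dx\to\int\!\!\int_0^\infty\bigl(1-e^{-(s/u)^{\alpha k}g}\bigr)\,du\,d\nu
=\frac s{s_0},\qquad\text{where }\ \frac1{s_0}=\Gamma(1-a)\int g^a\,d\nu.
\]
If $D\le x$, then $1[i\notin\cC_0]\le Z_i$, and if $D\ge x$, the reverse
inequality holds. Moreover, $\E[v_i(X_0)Z_i]-z_i\to0$ uniformly on $\cI$, by
(\ref{eq:void}) and $\E v_i(X_0)=1$. Letting $s$ approach $s_0$ from both sides,
we find that the part of (\ref{eq:fault}) over $\cI$ is asymptotic to
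\begin{equation}
\label{eq:middle}
c\,x^{1-\alpha}\int\!\!\int_\epsilon^{1/\epsilon}
u^{-\alpha}e^{-(s_0/u)^{\alpha k}g}\,du\,d\nu.
\end{equation}
The indices $i>x/\epsilon$ contribute at most
$P_s(x/\epsilon)\sim\epsilon^{\alpha-1}P_s(x)$.

It remains to bound the faults of popular documents. Let $\ell_i$ be the
probability that a given request inserts $i$. Between two insertions of $i$ at
least $x$ distinct documents are accepted, and at least $x/2$ of them have index
above $x/2$. Counting over a long interval gives, uniformly in $i$,
\[
\ell_i\le\frac2x\sum_{j>x/2}\Pr[A_{0,j}]=O(q_x^k).
\]
On the other hand, there are constants $h$ and $c'>0$ such that, for all $i$ and
$x$,
\begin{equation}
\label{eq:return}
\Pr[i\notin\cC_0,\ A_{h-1,i}]\ge c'q_i^k\,\Pr[i\notin\cC_0].
\end{equation}
For $F\in\cF_m$, take $h=m$ and a pattern with $F>0$ whose block containing $0$
has size $k$. Assign $i$ to this block and distinct documents from
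$\{1,\dots,m\}\setminus\{i\}$ to the others. Given $\cG$ and $\cC_0$, the requests
$R_0,\dots,R_{m-1}$ realize this assignment with probability at least
$(\eta q_i)^k(\eta q_m)^{m-k}$. For PAC, take $h=k$ and require
$R_0=\dots=R_{k-1}=i$ and $\tau_{k-1}<\beta$; the last event is independent of
$\cC_0$.

On the event in (\ref{eq:return}), one of the requests $0,\dots,h-1$ inserts $i$,
so its probability is at most $h\ell_i$. Hence
$\Pr[i\notin\cC_0]=O((q_x/q_i)^k)$, and each $i\le x$ contributes $O(q_x)$ to
(\ref{eq:fault}). The indices $i\le\epsilon x$ therefore contribute
$O(\epsilon P_s(x))$, with a constant that does not depend on $\epsilon$. Now let
$\epsilon\to0$ in (\ref{eq:middle}) and use
\[
\int_0^\infty u^{-\alpha}e^{-(s_0/u)^{\alpha k}g}\,du
=\frac{(s_0g^a)^{1-\alpha}}{\alpha-1}\,\Gamma(1+(\alpha-1)a)
\]
to obtain (\ref{eq:formula}). \qed

\section{Lower bounds and the optimal window length}
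\label{sec:main}

Our lower bounds come from a single construction, in which half of the unpopular
documents are steady and the other half are requested mostly in one state. The
popular documents hardly depend on the state, so a filter cannot use them to
correct its bias.

For a state $r$ and $k\le m$, let
\[
B_r(k,m)=\pi_r^{-k}\min_S\Pr[X_{-j}=r\text{ for all }j\in S],
\]
where $0\in S\subset\{0,\dots,m-1\}$ and $|S|=k$. Put $\Psi(z)=1$ for $z\le1$ and
\[
\Psi(z)=\Bigl(\frac{1+z}2\Bigr)^{\alpha-1}\,\frac{1+z^{1-\alpha}}2,\qquad z\ge1.
\]
For $z>1$ the derivative of $\log\Psi$ is
$(\alpha-1)[(1+z)^{-1}-(z+z^\alpha)^{-1}]>0$. Also, $\Psi(z)\to\infty$ as
$z\to\infty$, and
\begin{equation}
\label{eq:psi}
\Psi(z)-1\sim\frac{\alpha(\alpha-1)}8(\log z)^2\quad\text{as }z\downarrow1.
\end{equation}

\begin{lemma}
\label{le:hard}
For every modulating process $J$, state $r$ and window $m$, there is an
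admissible law under which every $F\in\cF_m$ satisfies
\[
\rho(F)\ge K_k\,\Psi\Bigl(\bigl(B_r(k,m)/2\bigr)^{1/(\alpha k)}\Bigr),
\]
where $k$ is the order of $F$.
\end{lemma}

\proof Let $q_i=i^{-\alpha}/\zeta(\alpha)$ and $\eta=1/(4m)$. Define $w\in\cV$ by
$w(r')=\eta+(1-\eta)1[r'=r]/\pi_r$. For a large $n_0$, give the profile $w$ to all
even $i>n_0$, and let $\sigma$ be the total popularity of these documents. Give
the profile $\one$ to all other $i\ge2$, and set
\[
v_1=\one-(w-\one)\sigma/q_1.
\]
Then $\sum_iq_iv_i(r')=1$ in every state $r'$, and $v_1\to\one$ as $n_0\to\infty$.
For large $n_0$ this defines an admissible law, and $\nu$ has mass $1/2$ at each
of $\one$ and $w$. By Theorem~\ref{th:formula} and the lower bound in
(\ref{eq:sandwich}),
\begin{equation}
\label{eq:twopoint}
\rho(F)\ge K_k\,\Psi\Bigl(\bigl(g(w)/g(\one)\bigr)^{1/(\alpha k)}\Bigr).
\end{equation}

As $n_0\to\infty$, every $\{q_i^{(r')}\}$ converges to $\{q_i\}$ in total
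variation. There are finitely many partitions of subsets of $\{0,\dots,m-1\}$,
and each has positive probability for independent requests with law $\{q_i\}$.
Choose $n_0$ so that the conditional probability of each of them, given $\cG$,
lies between $0.9$ and $1.1$ times that probability. This choice does not involve
$F$. It implies $0.9\phi_S^0\le\phi_S\le1.1\phi_S^0$, where the constant
$\phi_S^0$ is the value of $\phi_S$ for independent requests. Thus
\[
g(\one)\le1.1\sum_S\phi_S^0,\qquad
g(w)\ge0.9(1-\eta)^kB_r(k,m)\sum_S\phi_S^0.
\]
Since $(1-\eta)^k\ge3/4$, we get $g(w)/g(\one)\ge B_r(k,m)/2$. \qed

Recall that the filters which beat LRU for independent requests are exactly those
of order at least two.

\begin{theorem}
\label{th:example}
For every $m\ge1$ and $L>K_1$ there is an admissible request process, modulated by
a two-state Markov process, for which
\begin{itemize}
\item[(a)] $\rho(F)\ge\rho({\rm LRU})=K_1$ for every $F\in\cF_m$;
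\item[(b)] $\rho(F)>L$ for every $F\in\cF_m$ of order $k\ge2$, and for every
{\rm PAC}$(\beta,k)$ with $0<\beta\le m$ and $k\ge2$.
\end{itemize}
\end{theorem}

\noindent{\bf Remark:} The modulation need not be slow compared to the window.
The process below has spectral gap at least $1$, the request rate, for all $m$
and $L$.

\medskip
\proof Let $J$ leave state $1$ at rate $1$ and state $2$ at rate $p/(1-p)$, so that
$\pi_1=p$. Take the law of Lemma~\ref{le:hard} with $r=1$. The process stays in
state $1$ throughout $[\tau_{-m+1},0]$ with probability $p\,2^{1-m}$. Hence, for
$2\le k\le m$,
\[
\bigl(B_1(k,m)/2\bigr)^{1/k}\ge(2^{-m}p^{1-k})^{1/k}\ge2^{-m}p^{-1/2}.
\]
For PAC, $G_0(\one)=\binom{W_0-1}{k-1}$ is independent of $J$, and
$G_0(w)=w(1)^kG_0(\one)$ if $J$ stays in state $1$ throughout $[-\beta,0]$. Hence,
for $k\ge2$ and $\beta\le m$,
\[
\bigl(g(w)/g(\one)\bigr)^{1/k}\ge w(1)(pe^{-\beta})^{1/k}\ge\tfrac34e^{-m}p^{-1/2}.
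\]
For small $p$, Lemma~\ref{le:hard} and (\ref{eq:twopoint}), which also holds for
PAC, give (b). Filters of order one have $\rho(F)\ge K_1$ by (\ref{eq:sandwich}),
and (a) follows. \qed

In this example the modulating process depends on the window. Now fix $J$, let the
filter be designed for it, and define the best guarantee
\[
\rho_m=\inf_{F\in\cF_m}\ \sup_{\text{admissible laws}}\rho(F).
\]
For independent requests, i.e., $M=1$, we have $\rho_m=K_m$, and so
$\rho_m-1\sim C_\alpha/m^2$.

\begin{theorem}
\label{th:window}
Let $M\ge2$. The following relations hold as $m\to\infty$.
\begin{itemize}
\item[(a)] For every $J$,
\[
\rho_m-1\gtrsim\frac{C_\alpha}{k_m^2},\qquad
k_m=\min_r\frac{\log\Pr[X_1=\dots=X_m=r]}{\log\pi_r}.
\]
\item[(b)] If $J$ is a reversible Markov process with spectral gap $\theta$, then
\[
\rho_m-1\sim C_\alpha\Bigl(\frac{\log m}{m\log(1+\theta)}\Bigr)^2.
\]
\item[(c)] If $J$ has power-law holding times (\ref{eq:tails}), then
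\[
\rho_m-1\sim\frac{C_\alpha}{(\kappa\log m)^2},\qquad
\kappa=\min_r\frac{b_r-1}{\log(1/\pi_r)}.
\]
\end{itemize}
\end{theorem}

\noindent{\bf Remarks:} (i) For each $m$, one request law gives the lower bound
for all of $\cF_m$. The theorem therefore remains true if the filter is chosen
with full knowledge of the law. (ii) The proof of (c) shows a sharp threshold for
DPAC$(m,k)$ with $k\sim\kappa'\log m$. Its worst-case ratio tends to $1$ if
$0<\kappa'<\kappa$, and it stays away from $1$ if $\kappa'>\kappa$. As
$\kappa'\uparrow\kappa$, DPAC attains the constant in (c), so no other filter is
asymptotically better. For two symmetric states with exponent $b\in(1,2)$ and
Hurst parameter $H=(3-b)/2$, the threshold is $k=(2-2H)\log_2m$.

\medskip
\proof (a) By ergodicity and $\pi_r<1$, we have $k_m\to\infty$. Apply
Lemma~\ref{le:hard} to a state $r$ that attains $k_m$, for which
$B_r(k,m)\ge\pi_r^{k_m-k}$. Fix $\epsilon>0$. If $k\ge(1+\epsilon)k_m$, then
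\[
\bigl(B_r(k,m)/2\bigr)^{1/k}\ge2^{-1/k_m}\pi_r^{-\epsilon/(1+\epsilon)},
\]
so for large $m$ the ratio $\rho(F)$ is at least a constant greater than $1$. If
$k<(1+\epsilon)k_m$, then $\rho(F)\ge K_{\lceil(1+\epsilon)k_m\rceil}$. Use
(\ref{eq:K}) and let $\epsilon\to0$.

(b) If $Q$ is the generator of $J$, then $\{X_n\}$ is a reversible Markov chain
with transition matrix ${\bf P}=(I-Q)^{-1}$. Its eigenvalues are
$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_M>0$, with
$\lambda_2=\lambda=1/(1+\theta)$. For eigenfunctions $f_j$ that are orthonormal
with respect to $\{\pi_r\}$,
\[
{\bf P}^d(r,r')/\pi_{r'}=1+\sum_{j\ge2}\lambda_j^df_j(r)f_j(r').
\]
Since $\sum_jf_j(r)^2=1/\pi_r$, it follows that
\begin{equation}
\label{eq:mixing}
|{\bf P}^d(r,r')/\pi_{r'}-1|\le V\lambda^d.
\end{equation}
Also, some state $r$ has $f_2(r)^2\ge1$, and therefore
${\bf P}^d(r,r)/\pi_r\ge1+\lambda^d$ for all $d$. Apply Lemma~\ref{le:hard} to this
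state. The $k-1$ gaps between consecutive elements of $S$ add up to less than $m$,
and $\log(1+\lambda^d)$ is convex and decreasing in $d$. Thus, for $k\ge2$,
\[
B_r(k,m)\ge\bigl(1+\lambda^{m/(k-1)}\bigr)^{k-1}.
\]
Put $k^*=m\log(1/\lambda)/\log m$. If $k-1\ge(1+\epsilon)k^*$, then for large $m$
\[
\frac1k\log\frac{B_r(k,m)}2\ge\frac{k-1}k\log\bigl(1+m^{-1/(1+\epsilon)}\bigr)
-\frac{\log2}{k^*}\ge\frac12m^{-1/(1+\epsilon)}.
\]
By (\ref{eq:psi}), $\rho(F)-1$ is then at least a constant multiple of
$m^{-2/(1+\epsilon)}$, which is of larger order than $(k^*)^{-2}$. For the
remaining $k$ we use $\rho(F)\ge K_k$ and (\ref{eq:K}). Letting $\epsilon\to0$
gives $\rho_m-1\gtrsim C_\alpha/(k^*)^2$.

For the upper bound, let $d=\lceil\log m/\log(1/\lambda)\rceil$ and
$k=\lfloor m/d\rfloor\sim k^*$. Accept request $n$ if and only if
$R_n=R_{n-d}=\dots=R_{n-(k-1)d}$. This filter has order $k$ and
$g(v)=\E\prod_{j=0}^{k-1}v(X_{-jd})$. By (\ref{eq:mixing}) and $\lambda^d\le1/m$,
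\[
(1-V/m)^{k-1}\le g(v)\le(1+V/m)^{k-1},\qquad v\in\cV.
\]
As $k=o(m)$, (\ref{eq:sandwich}) holds with a $\Delta\to0$ that does not depend on
the law. Hence the worst-case ratio is $K_k+o(k^{-2})$, which proves (b).

(c) Let $r$ attain $\kappa$. The stationary residual holding time satisfies
\begin{equation}
\label{eq:residual}
\Pr[J_0=r,\ T_1>t]=\frac{\pi_r}{\E H_r}\int_t^\infty\Pr[H_r>u]\,du.
\end{equation}
Therefore
\[
\Pr[X_1=\dots=X_m=r]\ge\Pr[J_0=r,\ T_1>2m]\,\Pr[\tau_m\le2m]\ge m^{1-b_r-o(1)}.
\]
Thus $k_m\lesssim\kappa\log m$, and (a) gives the lower bound.

For the upper bound, fix $0<\kappa'<\kappa$ and consider DPAC$(m+1,k)$ with
$k\sim\kappa'\log m$. Then $g(v)=\binom m{k-1}\E[v(X_0)U]$, where $U$ is the average
product of $k-1$ values drawn without replacement from
$v(X_{-1}),\dots,v(X_{-m})$. Let $L_r$ be the frequency of state $r$ among these
$m$ requests, and let $\bar v=\sum_rL_rv(r)$. We have
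\begin{equation}
\label{eq:U}
\max(\bar v-kV/m,0)^{k-1}\le U\le\bar v^{\,k-1}.
\end{equation}
The upper bound is Maclaurin's inequality. The lower bound holds because each
draw has conditional mean at least $\bar v-kV/m$, given the earlier draws.

Let $\delta=(\log m)^{-2}$, $E_r=\{L_r>(1+4\delta)\pi_r\}$ and $E=\bigcup_rE_r$.
Outside $E$ we have $\sum_r|L_r-\pi_r|\le8\delta$, and so $|\bar v-1|\le8V\delta$.
Since $k\delta\to0$ and $k^2/m\to0$, (\ref{eq:U}) shows that $U\to1$ uniformly
outside $E$. On $E$ we use $\bar v\le\max_rL_r/\pi_r$, which holds for all
$v\in\cV$. The maximum is attained at a state for which $E_r$ occurs, so
\[
\E\bigl[(U+1)1[E]\bigr]\le2\sum_r\pi_r^{-k}\Pr[E_r].
\]
Here $\pi_r^{-k}=m^{\kappa'\log(1/\pi_r)+o(1)}$ and $\kappa'\log(1/\pi_r)<b_r-1$.
By stationarity and Lemma~\ref{le:occupation}, the right-hand side tends to zero.
As $v(X_0)\le V$ and $\E v(X_0)=1$, it follows that $g(v)/\binom m{k-1}\to1$
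uniformly on $\cV$. Now (\ref{eq:sandwich}) and (\ref{eq:K}) yield
$\rho_{m+1}-1\lesssim C_\alpha/(\kappa'\log m)^2$. Letting $\kappa'\uparrow\kappa$
completes the proof. \qed

For DPAC itself, the logarithmic rate in (c) already occurs under one fixed law.
Let $r$ attain $\kappa$, and take the law of Lemma~\ref{le:hard} for a window of
length one, for which $w(r)>1$. Since $\phi_S=1$, every DPAC$(m,k)$ has
$g(w)/g(\one)\ge w(r)^k\Pr[X_1=\dots=X_m=r]$. The argument for (a), with $w(r)$ in
place of $1/\pi_r$, then bounds $\min_k\rho({\rm DPAC}(m,k))-1$ from below by a
constant multiple of $(\log m)^{-2}$.

\section{Unfiltered hits and concluding remarks}
\label{sec:concl}

The filters above treat hits and faults alike. We now show that the lower bounds
need this restriction. Let $F^*$ be the policy that moves the requested document
to the front at every hit, and that inserts it at a fault if and only if
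$R_n=R_{n-1}$. It differs from DPAC$(2,2)$ only in the treatment of hits.

This is the cache-on-second-request rule \cite{MS15,CE18} with the shortest
possible window. That rare insertions drive LRU toward the static policy was
observed in \cite{MGL14}, for insertions with a vanishing probability,
independent requests and the characteristic time approximation. The following
result needs no approximation and no tuning.

\begin{theorem}
\label{th:repair}
For any modulating process of Section~\ref{sec:model} and any request law that
satisfies {\rm(A1)} and {\rm(A2)}, the policy $F^*$, started from any full cache,
satisfies $P(F^*,x)\sim P_s(x)$ as $x\to\infty$.
\end{theorem}

\proof By Theorem~1 of \cite{JR09}, only the upper bound needs proof. For events
$E_n$, write $\langle E_n\rangle=\limsup_nn^{-1}\sum_{l\le n}\Pr[E_l]$. Let $I_n(u)$
and $O_n(u)$ be the events that request $n$ inserts, respectively evicts, a
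document of index at most $ux$. The numbers of such insertions and evictions
differ by at most $x$, so we can define
$\ell(u)=\langle I_n(u)\rangle=\langle O_n(u)\rangle$. We claim that
\begin{equation}
\label{eq:claim}
\ell(u)=o(xq_x^2)\quad\text{for every }0<u<1.
\end{equation}

This implies the theorem. Indeed, if $i\notin\cC_n$ and $R_n=R_{n+1}=i$, then $i$
is inserted by request $n$ or $n+1$. Hence
\[
\Pr[R_n\le ux,\ R_n\notin\cC_n]\le\frac V{q_x}\sum_{i\le ux}q_i^2\Pr[i\notin\cC_n]
\le\frac V{\eta^2q_x}\bigl(\Pr[I_n(u)]+\Pr[I_{n+1}(u)]\bigr).
\]
Thus (\ref{eq:claim}) gives $P(F^*,x)\le P_s(ux)+o(xq_x)$, and we let $u\uparrow1$.

To prove the claim, take $u<y<1$ and $t>0$, and put $N=\lfloor t\log x/q_x\rfloor$.
For $n>N+1$, call the requests $n-N,\dots,n-1$ {\it recent}. Call a document
{\it stale} if it belongs to $\cC_{n-N}$, has index above $yx$, and has no recent
request. Let $S_n$ be the number of stale documents, and let $U_n$ be the number of
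distinct documents inserted by recent requests. Define
\[
D_n=\{\text{some }i\le ux\text{ has no recent request}\}\cup\{S_n<U_n+2\}.
\]
Then
\begin{equation}
\label{eq:protect}
O_{n+1}(u)\subset D_n.
\end{equation}
To see this, note that $|\cC_{n-N}\setminus\cC_n|\le U_n$. Outside $D_n$, therefore,
$\cC_n$ contains two stale documents, and one of them is neither evicted nor moved
to the front by request $n$. A document $i\le ux$ in $\cC_{n+1}$ was placed at the
front by its latest request, which came at $n-N$ or later. It thus precedes that
stale document and is not evicted by request $n+1$.

Put $\Lambda_i=\sum_{l=n-N}^{n-1}q_i^{(X_l)}$, and condition on $\cG$ and on the
requests before $n-N$. Document $i$ has no recent request with probability at most
$e^{-\Lambda_i}$. For $i>yx$ this probability is at least
$e^{-(1+o(1))\Lambda_i}$, uniformly, and $\cC_{n-N}$ contains at least $(1-y)x$ such
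documents. When balls are thrown independently, with possibly different laws, the
indicators of empty bins are negatively associated and their sum obeys the
Chernoff bounds \cite{DR98}. So, if $\mu$ is the conditional mean of $S_n$, then
$S_n\le\mu/2$ with conditional probability at most $e^{-\mu/8}$.

We first prove (\ref{eq:claim}) for some small $u_0$, using only
$\eta Nq_i\le\Lambda_i\le VNq_i$. Take $y=1/2$. Choose $t$, and then $u_0<1/2$, so
small that for large $x$
\[
\Lambda_i\le\tfrac1{10}\log x\ \text{ for }i>x/2,\qquad
\Lambda_i\ge(2\alpha+1)\log x\ \text{ for }i\le u_0x.
\]
With probability at least $1-x^{-2\alpha}$, every $i\le u_0x$ has a recent request.
Also $\mu\ge x^{9/10-o(1)}$, so $\Pr[S_n\le x^{4/5}]$ decays faster than any power
of $x$. Next, $U_n$ is at most $x^{2/3}$ plus the number of recent $l$ with
$R_l=R_{l-1}>x^{2/3}$. Given $\cG$, the latter number has mean at most
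\[
NV^2\sum_{i>x^{2/3}}q_i^2=O(x^{(2-\alpha)/3}\log x)=O(x^{1/3}),
\]
and its terms with $l$ of a fixed parity are independent. By the Chernoff bound,
$\Pr[U_n>2x^{2/3}]$ also decays faster than any power of $x$. These bounds are
uniform in $n$, and (\ref{eq:protect}) yields $\ell(u_0)=O(x^{-2\alpha})=o(xq_x^2)$.

Now let $u_0<u<y<1$ and $u^\alpha<t<y^\alpha$. By the ergodic theorem, the state
frequencies among the recent requests converge in probability to $\{\pi_r\}$. Hence
there is an $\epsilon>0$ such that, with probability tending to one,
\[
\Lambda_i\ge(1+\epsilon)\log x\ \text{ for all }i\le ux,\qquad
\Lambda_i\le(1-\epsilon)\log x\ \text{ for all }i>yx.
\]
Thus, with probability tending to one uniformly in $n$, every $i\le ux$ has a recent
request and $S_n\ge2$. Moreover, since $\alpha>1$,
\[
\langle U_n\ge1\rangle\le N\Bigl(\ell(u_0)+V^2\sum_{i>u_0x}q_i^2\Bigr)
=O(xq_x\log x)\to0.
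\]
Therefore $\langle D_n\rangle\to0$. Every eviction is caused by an insertion, so
(\ref{eq:protect}) implies
\[
O_{n+1}(u)\subset I_{n+1}(u_0)\cup\bigl(D_n\cap\{R_n=R_{n+1}>u_0x\}\bigr).
\]
The event $D_n$ is determined by the requests before $n$. Consequently
\[
\ell(u)\le\ell(u_0)+\langle D_n\rangle V^2\sum_{i>u_0x}q_i^2=o(xq_x^2),
\]
which proves (\ref{eq:claim}) and the theorem. \qed

On the process of Theorem~\ref{th:example} with $m=2$, DPAC$(2,2)$ is more than $L$
times worse than optimal, while $F^*$, which has the same insertion rule, is
asymptotically optimal. The filter measures a higher moment of the request rate,
whereas the optimal policy of \cite{JR09} ranks documents by the first moment. Under
$F^*$ the evictions are governed by unfiltered requests, and hence by the first
moment.

All our results concern the long-run fault probability and say nothing about the
speed of adaptation. We have also not treated $\alpha\le1$ or windows that grow
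with the cache size.

\section{Proof of Lemma \ref{le:occupation}}
\label{sec:proofs}

The positive jump times $T_n$ with $J_{T_n}=r$ are regeneration points of $J$. Each
cycle between two of them contains exactly one visit to $r$. Let $N_j$ be the number
of requests in the $j$th cycle, and let $Y_j$ be the number of those made in state
$r$. Let $Y_0$ count the requests in state $r$ after time $0$ and before the first
cycle.

The pairs $(N_j,Y_j)$, $j\ge1$, are independent and identically distributed, and
$\E Y_1=\pi_r\E N_1$. The variable $Y_1$ is Poisson with random mean $H_r$, so
$\E Y_1^p<\infty$. The number of jumps in a cycle has a geometrically bounded tail.
Hence $\E N_1^{p_0}<\infty$ for any fixed $1<p_0<\min(2,b_1,\dots,b_M)$. By
(\ref{eq:residual}) and the Poisson tail bound, $\Pr[Y_0>y]=O(y^{1-p})$.

Let $n=\lceil(1+\delta)m/\E N_1\rceil$. For large $m$ we have
$n\E Y_1\le(1+2\delta)\pi_rm$. If $N_1+\dots+N_n\ge m$, then
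$mL_r\le Y_0+\dots+Y_n$. Therefore the probability in the lemma is at most
\begin{equation}
\label{eq:three}
\Pr\Bigl[\sum_{j=1}^nN_j<m\Bigr]+\Pr[Y_0>\delta\pi_rm]
+\Pr\Bigl[\sum_{j=1}^n(Y_j-\E Y_j)>\delta\pi_rm\Bigr].
\end{equation}
For the first term we use $e^{-y}\le1-y+y^{p_0}$, $y\ge0$. With $s=m^{-1/2}$, this
term is at most
\[
e^{sm}\bigl(\E e^{-sN_1}\bigr)^n\le\exp\bigl(-\delta\sqrt m+O(m^{1-p_0/2})\bigr),
\]
which decays faster than any power of $m$. The second term is
$O((\delta m)^{1-p})$.

Finally, let $\xi_j$ be independent, identically distributed and centered, with
$\E|\xi_1|^p<\infty$ for some $p>1$. Then there is a constant $C$ such that
\[
\Pr[\xi_1+\dots+\xi_n>y]\le Cny^{-p}+e^{-y^2/(Cn)},\qquad n\ge1,\ y>0.
\]
For $p\le2$ this follows from the inequality of von Bahr and Esseen \cite{BE65}, and
for $p>2$ it is the Fuk--Nagaev inequality \cite{N79}. It bounds the third term of
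(\ref{eq:three}) by $O(m^{1-p}\delta^{-p})$. Since $1/\delta=m^{o(1)}$, the lemma
follows. \qed

\end{document}
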